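# When the $S^2A/\epsilon$ Cost of Private Reinforcement Learning Is Unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret that joint differential privacy (JDP) forces in tabular reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $T$ steps. Qiao and Wang gave an $\epsilon$-JDP algorithm with regret $\widetilde O(\sqrt{SAH^2T}+S^2AH^3/\epsilon)$. The factor $S^2A$ looks like an artifact of perturbing every transition count. We show that it is optimal in two settings, and we determine the minimax regret in both for $\epsilon\le1$, whenever it is sublinear. With a stationary kernel, one known time-dependent reward and $H\ge SA$, it is $\widetilde\Theta(\sqrt{SAHT}+S^2AH/\epsilon)$. With non-stationary kernels, personal rewards and $H\ge S$, it is $\widetilde\Theta(\sqrt{SAH^2T}+S^2AH^2/\epsilon)$. The lower bounds apply to every $\epsilon$-JDP agent. The upper bounds use a new, computationally inefficient Privatizer, which also removes a factor $H$ from the privacy term in the original setting.

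## 1 Introduction

A reinforcement learning (RL) agent that serves people uses each person's trajectory to improve its treatment of the next. Joint differential privacy limits what the actions given to everyone else reveal about any one person. For tabular Markov decision processes (MDPs), DP-UCBVI (Qiao and Wang, 2023) satisfies $\epsilon$-JDP with regret $\widetilde O(\sqrt{SAH^2T}+S^2AH^3/\epsilon)$. The first term is optimal even without privacy, so privacy is free once $\epsilon\gtrsim S^{1.5}A^{0.5}H^2/\sqrt T$.

The two terms count different things. The first counts state-action pairs, because planning needs only certain averages under each next-state distribution. The second counts all $S^2A$ entries of a transition kernel, because each entry receives noise. One might expect that a better algorithm would privatize only the averages and save a factor $S$ at no other cost. We ask whether privacy itself can force an agent to pay for every entry.

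| Kernel and rewards | Leading term | Privacy term: upper | Privacy term: lower |
|---|---|---|---|
| Non-stationary, one reward (DP-UCBVI) | $\sqrt{SAH^2T}$ | $S^2AH^3/\epsilon$ | none given |
| **Stationary, one reward, $H\ge SA$** | $\sqrt{SAHT}$ | $S^2AH/\epsilon$ | $S^2AH/\epsilon$ |
| **Non-stationary, personal rewards, $H\ge S$** | $\sqrt{SAH^2T}$ | $S^2AH^2/\epsilon$ | $S^2AH^2/\epsilon$ |
| **Non-stationary, one reward** | $\sqrt{SAH^2T}$ | $S^2AH^2/\epsilon$ | $SH^2/\epsilon$ |

*Table 1: Regret under $\epsilon$-JDP for $\epsilon\le1$, with our results in bold. Logarithms and the trivial cap $T$ are omitted. Rewards may depend on the step in every row.*

**Our contributions.** We show that it can.

- We prove an $\Omega(S^2AH/\epsilon)$ lower bound for MDPs with a stationary kernel and a single known reward, when $H\ge SA$. Regret stays linear for $\Omega(S^2A/\epsilon)$ episodes.
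- For non-stationary kernels and $H\ge S$, we prove an $\Omega(S^2AH^2/\epsilon)$ lower bound when users' rewards come from a public list of $SA$ functions. This limits every method that publishes one private model with which users plan for their own objectives.
- One algorithm matches both bounds up to logarithms. In both settings, the factor $S^{1.5}A^{0.5}$ in the threshold for free privacy is therefore exact.

### 1.1 Related work

Vietri et al. (2020) introduced JDP to tabular RL. Their upper bound was improved by Chowdhury and Zhou (2022) and then by Qiao and Wang (2023), with the same privacy term $S^2AH^3/\epsilon$. Vietri et al. also stated a lower bound with privacy term $SAH\log T/\epsilon$. Luu (2026) showed that it fails with uniform constants, because JDP does not expose the protected user's own actions. Luu also determined the minimax JDP regret of bandits, and of contextual bandits under approximate JDP. These privacy terms are at most linear in $S$. For recent results under local privacy, see Richard (2026).

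Without privacy, the optimal leading terms follow from Azar et al. (2017) and Domingues et al. (2021). Zhang et al. (2021) obtain $\widetilde O(\sqrt{SAHT}+S^2AH)$ for stationary MDPs. Stationary kernels with known time-dependent rewards are the setting of Dann and Brunskill (2015). Personal rewards with shared dynamics are studied by Wu et al. (2021) and Woo et al. (2026). Using rewards to interrogate a kernel is the idea behind the reward-free lower bound of Jin et al. (2020). That bound requires success for all rewards at once, whereas our first bound uses one.

### 1.2 A remark on technical novelty

An $\epsilon$-private output reveals at most $\epsilon$ nats per user about the environment. This is the standard packing principle (Hardt and Talwar, 2010; McGregor et al., 2010). Applying it here raises two difficulties. First, good play must require $S^2A$ bits about the kernel. We arrange this with a moving target, which makes different entries relevant at different steps. Second, a JDP agent need not output any private policy. As in Luu (2026), we may only examine the actions of users whose data we hold fixed. We choose a small group of users whose correct actions would reveal more than their own transitions contain. The remaining information must pass through the privacy constraint.

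For the upper bound, noise scaled to the $H$ transitions of a trajectory is too large. We instead use a stability property: on typical data, noticeably moving $j$ empirical next-state distributions requires changing about $jS/\epsilon$ trajectories. Our typicality condition is a form of resilience (Steinhardt et al., 2018). Our score follows the robustness-to-privacy reductions of Hopkins et al. (2023) and Asi et al. (2023). Repeated sparse correction, as in Ghazi et al. (2021), then gives accuracy for every state-action pair. The planner uses the monotonicity idea of Zhang et al. (2021), and its dyadic accounting resembles that of Lattimore and Hutter (2012).

## 2 Notations and Problem Setup

Let $[n]=\{1,\dots,n\}$. For a distribution $p$ and a function $v$ on the states, write $pv=\sum_sp(s)v(s)$ and $\mathrm{Var}_pv=pv^2-(pv)^2$. A *test function* is a map $v:\mathcal S\to[-1,1]$.

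### 2.1 Markov decision processes and regret

The agent plays $K$ episodes of $H$ steps, and $T=KH$. Each episode starts from a fixed initial distribution and follows unknown kernels $P_1,\dots,P_H$. The kernel is *stationary* if these are all equal.

A *row* $x$ is a pair $(s,a)$ in the stationary case and a triple $(h,s,a)$ otherwise. Its next-state distribution is $P_x$. The number of rows is
$$D=SA\ \text{ (stationary)},\qquad D=SAH\ \text{ (non-stationary)}.$$

Episode $k$ has a reward function $r^k_h(s,a)\in[0,1]$, known to the agent when the episode starts. The sequence $r^1,\dots,r^K$ is fixed in advance. There is *one reward* if its members coincide, and there are *personal rewards* in general. Remark 4.4 treats unknown rewards.

Let $V^{k,\pi}_h$, $V_h^{k,\star}$ and $Q_h^{k,\star}$ be the usual value functions for $r^k$. The policy $\pi_k$ of episode $k$ may be randomized and history-dependent, and
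$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^{k,\star}(s_1^k)-V_1^{k,\pi_k}(s_1^k)\big].$$

### 2.2 Joint differential privacy

As in Vietri et al. (2020), user $u_k$ is a tree specifying her responses to every sequence of actions. In an MDP, the trees are independent and each response is drawn from the kernel. The agent sees only the path it plays.

**Definition 2.1 (JDP).** An agent is $\epsilon$-JDP if, for every $k$, replacing $u_k$ changes the probability of any event determined by the other users' actions by a factor of at most $e^\epsilon$.

This is Definition 2.2 of Qiao and Wang. Our lower bounds hold even when the reward functions are public. Our algorithm also protects $r^k$ as part of $u_k$.

## 3 Hard instances

Let $S,A,H\ge2$, and put $n=\lfloor S/2\rfloor$ and $L=\lfloor H/2\rfloor$. The construction has integer parameters $1\le b\le\min\{n,L\}$, $1\le q\le\lfloor A/2\rfloor$ and $J\in\{1,L\}$.

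**States and actions.** There are *free states* $f_1,\dots,f_n$ and *cycle states* $y_j$ for $j\in\mathbb Z_b$. Any other states are unreachable. The initial state is a uniform free state. Each action has a label $(c,\sigma)\in[q]\times\{\pm1\}$, and every label is used. Actions with the same label behave identically.

**Transitions.** The kernel hides $m=nJqb$ signs $\theta_{i,e,c,j}$, indexed by $[n]\times[J]\times[q]\times\mathbb Z_b$. With $e(h)=\min\{h,J\}$, set
$$P_h\big(y_j\mid f_i,(c,\sigma)\big)=\frac{1+\sigma\theta_{i,e(h),c,j}/4}{8H}.$$
The remaining probability is spread uniformly over the free states. At $y_j$, an action with $\sigma=+1$ *rides* to $y_{j+1}$, and an action with $\sigma=-1$ *leaves* for a uniform free state. The kernel is stationary when $J=1$.

**Rewards.** User $k$ has a phase $\phi_k\in\mathbb Z_b$ and an *offered pair* $c_h^k\in[q]$ for each step. Her *target* at step $h$ is $y_{\phi_k+h}$. She earns:

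- $1$ for riding from the target;
- $\frac12$ for leaving any cycle state;
- $\frac12-\frac{5(H-h)}{64H}$ for playing $(c_h^k,\pm1)$ at a free state;
- $0$ otherwise.

These rewards do not depend on $\theta$. A user who lands on the target can ride with it until the episode ends. At $f_i$ she should therefore choose the sign that favors the next target. That sign is $\theta_{i,\omega(k,h)}$, where we call
$$\omega(k,h)=\big(e(h),\,c_h^k,\,\phi_k+h+1\big)$$
the *question* asked at $(k,h)$. We use two schedules of questions.

**Schedule (a): stationary kernel, one reward.** Take $J=1$, $b=\min\{n,L\}$ and $q=\min\{\lfloor A/2\rfloor,\lfloor L/b\rfloor\}$. All users have $\phi_k=0$ and $c_h^k=1+(\lfloor(h-1)/b\rfloor\bmod q)$.

**Schedule (b): non-stationary kernel, at most $M$ rewards.** Take $J=L$, $b=\min\{n,L,M\}$ and $q=\min\{\lfloor A/2\rfloor,\lfloor M/b\rfloor\}$. Let $c_h^k=c^k$, and let $(c^k,\phi_k)$ run cyclically through $[q]\times\mathbb Z_b$ as $k$ increases.

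## 4 Main results

We begin with the lower bounds. Section 6 outlines the arguments, and the appendices contain the full proofs.

**Theorem 4.1 (Lower bounds).** There is an absolute constant $c_0>0$ such that the following holds for all $S,A,H\ge2$, $K,M\ge1$, $\epsilon>0$ and every $\epsilon$-JDP agent.

(a) On some MDP with a stationary kernel and one known reward,
$$\mathbb E\,\mathrm{Regret}(K)\ge c_0H\min\Big\{K,\ \frac{S\min\{SA,H\}}{\epsilon}\Big\}.$$

(b) On some non-stationary MDP with a public sequence of at most $M$ distinct rewards,
$$\mathbb E\,\mathrm{Regret}(K)\ge c_0H\min\Big\{K,\ \frac{SH\min\{M,SA,HA\}}{\epsilon}\Big\}.$$

**Theorem 4.2 (Upper bound).** Let $0<\epsilon\le1$ and $0<\beta<1$. Algorithm 1 is $\epsilon$-JDP. For every MDP and every fixed reward sequence, with probability at least $1-\beta$,
$$\mathrm{Regret}(K)\le O\big(\iota^4H\sqrt{DK}+\iota^{11}HDS/\epsilon\big),\qquad \iota=O(\log(2SAHK/\beta)).$$

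To combine these, we use the non-private lower bound of Domingues et al. (2021, Theorem 9 and its extensions in their appendices). For an absolute constant $C_0$, if $S,A\ge C_0$, $H\ge C_0\log S$ and $K\ge D$, then every agent has expected regret $\Omega(H\sqrt{DK})$ on some MDP with one known reward. This holds for both kinds of kernel.

**Corollary 4.3 (Minimax regret).** Let $\epsilon\le1$, and let $S,A$ exceed a sufficiently large absolute constant. The minimax expected regret under $\epsilon$-JDP is

- $\widetilde\Theta\big(\min\{T,\ \sqrt{SAHT}+S^2AH/\epsilon\}\big)$ for stationary kernels and one reward, if $H\ge SA$;
- $\widetilde\Theta\big(\min\{T,\ \sqrt{SAH^2T}+S^2AH^2/\epsilon\}\big)$ for non-stationary kernels and personal rewards, if $H\ge S$.

*Proof.* In both cases Theorem 4.1 gives $\Omega(H\min\{K,DS/\epsilon\})$, using $M=SA$ in the second. This is $\Omega(T)$ if $K<D$. If $K\ge D$, the non-private bound applies as well. For the upper bound, take $\beta=1/(2K)$ in Theorem 4.2. ∎

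Thus, outside the trivial range $K=\widetilde O(D)$, the rate $H\sqrt{DK}$ is attainable exactly when $\epsilon\gtrsim S\sqrt{D/K}$, up to logarithms. The two thresholds are $S^{1.5}A^{0.5}\sqrt{H/T}$ and $S^{1.5}A^{0.5}H/\sqrt T$.

**Remark 4.4 (Unknown rewards).** Theorem 4.2 gives $\widetilde O(\sqrt{SAH^2T}+S^2AH^2/\epsilon)$ in the exact setting of Qiao and Wang. After observing a reward $r$, draw a Bernoulli$(r)$ bit and append it to the next state. Treat that bit as a known reward paid one step later. This produces an MDP with $2S$ states and horizon $H+1$, with the same expected returns and optimal initial values. Privacy holds for each fixed value of the rounding randomness.

## 5 Algorithm and choice of Privatizer

Here and in Appendices B and C we divide rewards by $H$, so that all values lie in $[0,1]$.

### 5.1 Optimistic planning

Let $\iota=\lceil C\log(2SAHK/\beta)\rceil$ for a large absolute constant $C$. Let $w_{\min}$ be the largest power of two not exceeding $\min\{2^{-7},\sqrt{D/K}\}$. A *type* is a pair $(w,\ell)$ of powers of two, with an accuracy $w\in[w_{\min},2^{-7}]$ and a contribution limit $\ell\in[1,H]$. Each coordinate takes at most $\iota$ values. Set
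$$\epsilon_0=\frac{\epsilon}{\iota^4},\qquad \Lambda=\frac{4S\iota}{\epsilon_0},\qquad \mu_w=\frac{\iota}{w^2}+\frac{40\iota^2\Lambda}{w}.$$

Each *slot* $(x,w,\ell)$ is initially *open*. It is permanently *closed* when the Privatizer publishes a distribution $\widetilde P$ for it. A closed slot defines the Bernstein-type backup
$$\mathcal B_{x,w,\ell}(V)=\widetilde PV+6w\big(\mathrm{Var}_{\widetilde P}V+1/\ell\big).$$
As in the binary mechanism (Chan et al., 2011), we use the *dyadic blocks* $\{(j-1)2^i+1,\dots,j2^i\}\subseteq[K]$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. Set $\widetilde V_{H+1}=0$. For $h=H,\dots,1$, with $x$ the row of $(h,s,a)$, compute
> $$\widetilde Q_h(s,a)=\min\Big\{1,\ r_h^k(s,a)+\min_{w,\ell:\,(x,w,\ell)\text{ closed}}\mathcal B_{x,w,\ell}(\widetilde V_{h+1})\Big\}$$
> and $\widetilde V_h(s)=\max_a\widetilde Q_h(s,a)$. An empty minimum is $+\infty$.
> 2. Play a deterministic greedy policy, visiting rows $x_1,\dots,x_H$.
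> 3. For each type, let $z_k^{w,\ell}$ list the first $\ell$ transitions $(x_h,s_{h+1})$ whose slot $(x_h,w,\ell)$ is open, or all of them if there are fewer.
> 4. For each dyadic block $I$ ending at $k$ and each type, in a fixed order, run the Privatizer on $Z=(z_i^{w,\ell})_{i\in I}$.

### 5.2 The Privatizer

Fix a block $I$ and a type $(w,\ell)$, and put $\tau=w/(2\iota)$. For distributions $p,p'$ define
$$\rho(p,p')=\sup_{\|v\|_\infty\le1}\frac{|(p'-p)v|}{1/\ell+pv^2},\qquad d(p,p')=\log(1+\rho(p,p')).$$

A *dataset* $Z=(z_k)_{k\in I}$ consists of lists of at most $\ell$ transitions. Let $N_x$ be its number of transitions from row $x$, and let $\widehat P_x^Z$ be their empirical distribution. Let $\mathrm{Ham}(Z,Z')$ count the lists on which two datasets differ. Let $\mathcal P$ be the set of normalized nonzero vectors in $\{0,\dots,T\}^S$. It contains every possible empirical distribution.

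**Definition 5.1.** A dataset $Z$ is *regular* for a set of rows $U$ if $N_x\ge\ell\mu_w$ for all $x\in U$, and
$$\Big|\sum_{k\in I'}\ \sum_{(x,s')\in z_k,\ x\in B}\big(v_x(s')-\widehat P^Z_xv_x\big)\Big|\le2\iota\,(|I'|+S|B|)\tag{1}$$
for all $I'\subseteq I$, all $B\subseteq U$, and all test functions $(v_x)_{x\in B}$ with $\widehat P_x^Zv_x^2\le1/\ell$.

Regularity does not refer to the true kernel. The Privatizer has three steps.

1. Add independent $\mathrm{Lap}(2\ell/\epsilon_0)$ noise to each $N_x$. Let $U$ be the set of rows whose slot is open and whose noisy count is at least $2\ell\mu_w$.
2. Let $p_x^0$ be uniform for $x\in U$. For $t=1,\dots,R:=\lfloor\log_2D\rfloor+1$, define on $\mathcal P^U$ the score
$$F_t(p)=\min_{Z'\text{ regular for }U}\Big[\mathrm{Ham}(Z,Z')+\Lambda\,\#\{x\in U:d(\widehat P_x^{Z'},p_x)>(t-1)\tau\}\Big].$$
Set $F_t=0$ if no regular dataset exists. Draw $p^t$ with probability proportional to
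$$\exp\big(-S\iota\,\#\{x:p_x\ne p_x^{t-1}\}-\epsilon_0F_t(p)/2\big).$$
3. For each $x\in U$, publish $\widetilde P=p_x^R$ and close the slot.

Call episode $k$ *$w$-quiet* if $|z_k^{w,\ell}|<\ell$ for every $\ell$.

**Lemma 5.2.** Algorithm 1 is $\epsilon$-JDP. With probability at least $1-\beta/2$, for each $w$ all but $4\iota^2D\mu_w$ episodes are $w$-quiet, and the distribution $\widetilde P$ of every closed slot $(x,w,\ell)$ satisfies
$$|(\widetilde P-P_x)v|\le 3w/\ell+\tfrac3{128}P_xv^2\quad\text{for all test functions }v,\tag{2}$$
$$|(\widetilde P-P_x)V_h^{k,\star}|\le3w\big(1/\ell+\mathrm{Var}_{P_x}V_h^{k,\star}\big)\quad\text{for all }k,h.\tag{3}$$

## 6 Proof Sketch

**Lower bound.** In the first half of an episode, each wrong sign costs a constant amount of regret. A group of $m/b$ users meets a constant fraction of the $m$ hidden signs. Each user rarely lands on the cycle, so the group's own transitions carry at most $m/64$ nats. JDP allows each other user to add at most $\epsilon$ nats. Until about $m/\epsilon$ users have arrived, every such group must therefore make many mistakes.

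**Upper bound.** Each round of the Privatizer halves the number of inaccurate rows, which gives (2) and (3). In a $w$-quiet episode, the error at step $h$ is roughly $w(1/\ell_h+\mathrm{Var}\,V^\star_{h+1})$, with $\sum_h1/\ell_h=\widetilde O(1)$. The variances also sum to $\widetilde O(1)$, so the episode costs $\widetilde O(w)$. Only $\widetilde O(D/w^2+DS/(\epsilon w))$ episodes are not $w$-quiet. Summing over $w$ gives Theorem 4.2.

## 7 Conclusion

For long horizons, pure JDP charges $\widetilde\Theta(H/\epsilon)$ regret for every entry of the transition model in both settings of Corollary 4.3.

Several cases are not settled here. For non-stationary kernels with one reward, our bounds leave a gap of $SA$, and they do not rule out trading powers of $S$ for powers of $H$. Our lower bounds use time-dependent rewards and pure privacy, so they do not cover stationary rewards or $(\epsilon,\delta)$-JDP. Finally, unlike DP-UCBVI, our Privatizer has no known polynomial-time implementation.

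## A Proof of Theorem 4.1

Fix either schedule, and draw the signs $\theta$ independently and uniformly. Expectations include this draw. If user $k$ is at $f_i$ at step $h$ and plays $(c_h^k,\sigma)$, put $\zeta_{k,h}=\sigma\theta_{i,\omega(k,h)}$. In all other cases put $\zeta_{k,h}=0$.

**Lemma A.1.** The expected regret of episode $k$ is at least $\frac1{128}\big(\frac34L-\mathbb E\sum_{h\le L}\zeta_{k,h}\big)$.

*Proof.* We claim that $V_h^{k,\star}$ equals $H+1-h$ at the target and $(H+1-h)/2$ at all other free and cycle states. Substituting this into the Bellman equation gives the following gaps $\Delta=V_h^{k,\star}-Q_h^{k,\star}$.

| State and action | Gap |
|---|---|
| target, ride | $0$ |
| target, leave | $(H+1-h)/2$ |
| other cycle state, leave | $0$ |
| other cycle state, ride | $1/2$ |
| $f_i$, offered pair with sign $\sigma$ | $\frac{H-h}{64H}(1-\sigma\theta_{i,\omega(k,h)})$ |
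| $f_i$, any other pair | at least $\frac12-\frac5{64}$ |

All gaps are nonnegative and each state has a zero gap, which proves the claim. By telescoping, the expected regret of any policy is $\mathbb E\sum_h\Delta_h$, where $\Delta_h$ is the gap incurred at step $h$.

Let $\chi_h$ indicate riding from a non-target state at step $h$, with $\chi_0=0$. For $h\le L$ the table gives
$$\Delta_h\ge\tfrac1{128}\big(\mathbf 1\{s_h\text{ is free}\}+\chi_h-\zeta_{k,h}\big).$$
Riding preserves the offset from the target. So if $s_h$ is a cycle state and $\chi_{h-1}=0$, the user has either just landed on the cycle or landed on the target earlier. These events have probabilities at most $b/(4H)\le\frac18$ and $L/(4H)\le\frac18$. Hence $\mathbb P(s_h\text{ is free})+\mathbb E\chi_{h-1}\ge\frac34$. Sum over $h\le L$. ∎

Put $K_0=\min\{K,\lceil m/(64\epsilon)\rceil\}$ and $G=\min\{K_0,m/b\}$. Let $\mathcal G\subseteq[K_0]$ consist of $G$ consecutive users, and let $Y$ be their trajectories.

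**Lemma A.2.** The mutual information satisfies $\mathrm I(\theta;Y)\le\min\{GL,m\}/32$.

*Proof.* Let $\mathbb P_\theta$ be the law of the interaction given $\theta$, and let $\mathbb P_0$ be the law when every sign is replaced by $0$. Fix a value $y$ of $Y$. The trees of $\mathcal G$ are consistent with $y$ with probability $\Pi_\theta(y)$, the product of the initial and transition probabilities along $y$.

Given consistent trees for $\mathcal G$ and trees $u$ for the other users, let $\alpha(y,u)$ be the probability that the agent gives $\mathcal G$ the actions in $y$. It does not depend on $\theta$, on the unvisited parts of the trees of $\mathcal G$, or on users after $K_0$. By independence of the trees,
$$\mathbb P_\theta(Y=y)=\Pi_\theta(y)\,\mathbb E_\theta\,\alpha(y,u).$$

Change the users in $[K_0]\setminus\mathcal G$ one at a time. Definition 2.1 gives $\alpha(y,u)\le e^{\epsilon(K_0-G)}\alpha(y,u')$ for all $u,u'$. Therefore
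$$\log\frac{\mathbb P_\theta(Y=y)}{\mathbb P_0(Y=y)}\le\epsilon(K_0-G)+\log\frac{\Pi_\theta(y)}{\Pi_0(y)}.$$

The two kernels agree at cycle states. At a free state their KL divergence is bounded by their chi-square divergence, which is at most
$$\frac b{128H}+\frac{(b/(32H))^2}{1-b/(8H)}\le\frac b{64H}.$$
Taking expectations over the $GH$ transitions in $Y$ gives
$$\mathrm I(\theta;Y)\le\mathbb E\,\mathrm{KL}(\mathbb P_\theta^Y\,\|\,\mathbb P_0^Y)\le\epsilon(K_0-G)+Gb/64.$$
We have $Gb\le\min\{GL,m\}$. If $G=K_0$, the first term vanishes. Otherwise $G=m/b$, so $GL\ge m$, and the first term is at most $\epsilon(K_0-1)\le m/64$. ∎

**Lemma A.3.** $\mathbb E\sum_{k\in\mathcal G}\sum_{h\le L}\zeta_{k,h}\le GL/2$.

*Proof.* Let $R_\omega$ count the pairs $(k,h)\in\mathcal G\times[L]$ with question $\omega$, so that $\sum_\omega R_\omega=GL$. Schedule (a) has $R_\omega\le G\lceil L/(bq)\rceil\le2GL/(bq)$. Schedule (b) has $R_\omega\le G/(bq)+1$. In both cases
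$$R_\omega/n\le2GL/m+1.$$

Let $N_{i,\omega}$ count those pairs at which the state is $f_i$. Given the past, each newly drawn state equals $f_i$ with probability at most $1/n$. Thus $\mathbb EN_{i,\omega}^2\le R_\omega/n+R_\omega^2/n^2$, and
$$\sum_{i,\omega}\mathbb EN_{i,\omega}^2\le2GL(1+GL/m).$$

The sum in the lemma has the form $\sum_{i,\omega}W_{i,\omega}\theta_{i,\omega}$, where $W_{i,\omega}$ is a function of $Y$ and $|W_{i,\omega}|\le N_{i,\omega}$. Pinsker's inequality and independence of the signs give
$$\sum_{i,\omega}\mathbb E\big[\mathbb E(\theta_{i,\omega}\mid Y)^2\big]\le2\sum_{i,\omega}\mathrm I(\theta_{i,\omega};Y)\le2\,\mathrm I(\theta;Y).$$
By Cauchy–Schwarz and Lemma A.2, the expectation of the sum is at most
$$\sqrt{2GL(1+GL/m)\cdot\min\{GL,m\}/16}\le GL/2.\qquad∎$$

*Proof of Theorem 4.1.* By Lemmas A.1 and A.3, each group has expected regret at least $GL/512$. There are $\lfloor K_0/G\rfloor\ge K_0/(2G)$ disjoint groups, and the other episodes have nonnegative regret. So for some $\theta$,
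$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{L}{1024}\min\Big\{K,\frac m{64\epsilon}\Big\}.$$
Finally, $n\ge S/3$ and $L\ge H/3$. Schedule (a) has $m=nbq$ with $bq\ge\min\{SA,H\}/9$. Schedule (b) has $m=nLbq$ with $bq\ge\min\{M,SA,HA\}/9$. ∎

## B Properties of the Privatizer

Each family of exceptional events in Appendices B and C has total probability at most $(2\iota SAHK)^{O(1)}e^{-\iota/4}$. For large $C$, these probabilities sum to at most $\beta/2$ in each appendix.

### B.1 Stability and sparse correction

**Lemma B.1.** (i) $d(p,p'')\le d(p,p')+d(p',p'')$.

(ii) If $d(p,p')>\tau$, some test function $v$ satisfies $pv^2\le1/\ell$, $p'v^2\le1/\ell$ and $(p-p')v>\tau/(2\ell)$.

*Proof.* (i) Applying the definition of $\rho$ to $v^2$ and using $v^4\le v^2$ gives
$$1/\ell+p'v^2\le(1+\rho(p,p'))(1/\ell+pv^2).$$
Hence $\rho(p,p'')\le\rho(p,p')+(1+\rho(p,p'))\rho(p',p'')$. Add one and take logarithms.

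(ii) Suppose no such function exists. For any test function $v$, let $\lambda=\max\{1/\ell,pv^2,p'v^2\}$. The functions $\pm v/(\ell\lambda)$ and $\pm v^2/(\ell\lambda)$ are test functions meeting both moment constraints. So $|(p-p')v|$ and $|(p-p')v^2|$ are at most $\tau\lambda/2$. The second bound and $\tau\le1$ give $\lambda\le1/\ell+pv^2+\lambda/2$. The first then gives $|(p-p')v|\le\tau(1/\ell+pv^2)$. Thus $d(p,p')\le\rho(p,p')\le\tau$, a contradiction. ∎

**Lemma B.2.** If $Z$ and $Z'$ are regular for $U$, then
$$\Lambda\,\#\{x\in U:d(\widehat P_x^Z,\widehat P_x^{Z'})>\tau\}\le\mathrm{Ham}(Z,Z').$$

*Proof.* Let $B$ be the set being counted, and choose $v_x$ for $x\in B$ by Lemma B.1(ii). Let $I'$ index the lists that differ.

For either dataset, the sum in (1) taken over all of $I$ is zero. Its sum over $I\setminus I'$ therefore has absolute value at most $2\iota(|I'|+S|B|)$. The datasets agree on $I\setminus I'$. If $N_x^0$ counts the transitions from $x$ there, subtracting the two sums gives
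$$\sum_{x\in B}N_x^0(\widehat P_x^Z-\widehat P_x^{Z'})v_x\le4\iota(|I'|+S|B|).$$
Since $\sum_{x\in B}N_x^0\ge\ell\mu_w|B|-\ell|I'|$, the left side is at least
$$\tfrac\tau2(\mu_w|B|-|I'|)\ge10\iota\Lambda|B|-|I'|.$$
Using $S\le\Lambda$, we obtain $6\iota\Lambda|B|\le5\iota|I'|$. ∎

**Lemma B.3.** If $Z$ is regular for $U$, then with probability at least $1-Re^{1-S\iota}$ over step 2 of the Privatizer, $\rho(\widehat P_x^Z,p_x^R)\le w$ for every $x\in U$.

*Proof.* Let $n_t=\#\{x\in U:d(\widehat P_x^Z,p_x^t)>t\tau\}$. Lemmas B.1(i) and B.2 imply $F_t(p^t)\ge\Lambda n_t$.

In $p^{t-1}$, replace the $n_{t-1}$ inaccurate rows by $\widehat P_x^Z$. Taking $Z'=Z$ shows that this candidate has score zero. The normalizing constant in round $t$ is therefore at least $e^{-S\iota n_{t-1}}$. Also, since $|\mathcal P|\le(T+1)^S$,
$$\sum_pe^{-S\iota\#\{x:p_x\neq p_x^{t-1}\}}\le(1+|\mathcal P|e^{-S\iota})^D\le e.$$
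As $\epsilon_0\Lambda/4=S\iota$, it follows that
$$\mathbb P\big(n_t\ge(n_{t-1}+1)/2\ \big|\ p^{t-1}\big)\le e\cdot e^{S\iota n_{t-1}}e^{-S\iota(n_{t-1}+1)}=e^{1-S\iota}.$$
Outside these events, $n_t\le n_{t-1}/2$ in every round, so $n_R\le D/2^R<1$. Hence $d(\widehat P_x^Z,p_x^R)\le R\tau\le w/2$ for every $x\in U$, and $e^{w/2}-1\le w$. ∎

### B.2 Concentration

**Lemma B.4.** Outside an exceptional event, the following holds for every block and type. Every row with $N_x\ge\ell\mu_w$ satisfies
$$|(\widehat P_x^Z-P_x)v|\le w/\ell+P_xv^2/128\quad\text{for all test functions }v,\tag{4}$$
$$|(\widehat P_x^Z-P_x)V_h^{k,\star}|\le w\big(1/\ell+\mathrm{Var}_{P_x}V_h^{k,\star}\big)\quad\text{for all }k,h.\tag{5}$$
Moreover, $Z$ is regular for every set $U$ of such rows.

*Proof.* Fix a type, a set $I'\subseteq[K]$, a nonempty set of rows $B$, and test functions $(v_x)_{x\in B}$. Below, $\sum$ ranges over the transitions $(x,s')$ with $x\in B$ in the lists indexed by $I'$.

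Whether a transition is listed is decided before $s'$ is drawn. Also $e^z\le1+z+z^2$ on $[-1,1]$, so $P_xe^{\pm v_x}\le\exp(\pm P_xv_x+P_xv_x^2)$. Markov's inequality for the resulting supermartingales shows that, except with probability $2e^{-u}$,
$$\Big|\sum\big(v_x(s')-P_xv_x\big)\Big|\le\sum P_xv_x^2+u.\tag{6}$$

Rounding each $v_x$ toward zero to a multiple of $1/T$ changes the left side by at most $2$ and does not increase the right side. There are at most $(3T)^{S|B|}$ rounded families. Union bounds therefore give (6) simultaneously in the following three cases.

1. All $I'$, $B$ and test functions, with $u=\iota(|I'|+S|B|)$. Here we use $\sum_{I'}e^{-\iota|I'|}\le e$ and $\sum_{B\ne\emptyset}(3Te^{-\iota})^{S|B|}\le6DTe^{-\iota}$.
2. All dyadic blocks, single rows and test functions, with $u=S\iota$.
3. All dyadic blocks, single rows and the fixed functions $w(V_h^{k,\star}-P_xV_h^{k,\star})$, with $u=\iota$.

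Case 2 applied to $v/128$ gives (4), because $128S\iota/N_x\le w/\ell$. Case 3 gives (5), because $\iota/(wN_x)\le w/\ell$.

For regularity, suppose $\widehat P_x^Zv_x^2\le1/\ell$. Applying (4) to $v_x^2$ gives $P_xv_x^2\le2/\ell$. Applying it to $v_x$ then gives $|(\widehat P_x^Z-P_x)v_x|\le1/\ell$. The sum in (1) has at most $\ell|I'|$ terms. By case 1, its absolute value is at most $3|I'|+\iota(|I'|+S|B|)$, which proves (1). ∎

### B.3 Proof of Lemma 5.2

**Privacy.** Let the transcript consist of all noisy counts and all draws $p^t$. Given the transcript before episode $k$, the lists $z_k^{w,\ell}$ depend only on $u_k$. So, for a fixed transcript, replacing $u_k$ changes no other user's lists.

Changing one list changes the count vector by at most $2\ell$ in $\ell_1$ norm, and changes each score $F_t$ by at most $1$. Conditionally on the earlier transcript, each Laplace step and each exponential-mechanism step is thus $\epsilon_0$-DP (Dwork et al., 2006; McSherry and Talwar, 2007).

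A user takes part in at most $\iota$ blocks and $\iota^2$ types, with $R+1\le\iota$ steps for each. Multiplying the conditional densities shows that the transcript is $\epsilon$-DP. Every other user's actions are a function of the transcript and her own data, which gives $\epsilon$-JDP. This last step is the billboard argument of Hsu et al. (2014).

**Accuracy.** Outside an exceptional event, every Laplace variable has magnitude at most $2\ell\iota/\epsilon_0\le\ell\mu_w$. Every row in $U$ then has $N_x\ge\ell\mu_w$, so Lemmas B.4 and B.3 apply to all of the at most $2K\iota^2$ calls. Using (4) for $v^2$,
$$|(\widetilde P-\widehat P_x^Z)v|\le w(1/\ell+\widehat P_x^Zv^2)\le2w(1/\ell+P_xv^2).$$
Adding (4) and using $w\le1/128$ gives (2). Taking $v=V_h^{k,\star}-P_xV_h^{k,\star}$ and adding (5) gives (3).

**Quiet episodes.** Fix a slot, and let $k$ be the last episode that starts with it open. The set $[k-1]$ is a union of at most $\iota$ dyadic blocks, each processed without closing the slot. Each of these blocks contains at most $3\ell\mu_w$ transitions for the slot. In total, the slot receives at most $3\iota\ell\mu_w+\ell\le4\iota\ell\mu_w$ transitions.

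Summing over rows, at most $4\iota D\mu_w$ episodes have $|z_k^{w,\ell}|=\ell$. Summing over $\ell$ completes the proof. ∎

## C Proof of Theorem 4.2

Privacy is part of Lemma 5.2. In C.1 and C.2, fix an episode $k$ and condition on its initial state and all earlier history. Suppose the distributions published so far satisfy (2) and (3). We drop the superscript $k$.

### C.1 Optimism

Consider a closed slot and a function $V:\mathcal S\to[0,1]$. Apply (2) to $(V-P_xV)^2$ and to $(V-\widetilde PV)^2$. Since the mean minimizes mean squared deviation,
$$\mathrm{Var}_{\widetilde P}V\le2\,\mathrm{Var}_{P_x}V+1/\ell,\qquad\mathrm{Var}_{P_x}V\le2\,\mathrm{Var}_{\widetilde P}V+1/\ell.\tag{7}$$
By (3) and (7), $\mathcal B_{x,w,\ell}(V^\star_{h+1})\ge P_xV^\star_{h+1}$. The backup is monotone on $[0,1]^S$, because its derivative in $V(s)$ is
$$\widetilde P(s)\big(1+12w(V(s)-\widetilde PV)\big)\ge0.$$
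Backward induction now gives $g_h:=\widetilde V_h-V_h^\star\in[0,1]^S$ for all $h$.

### C.2 Error decomposition

Along the trajectory define
$$\kappa_h=\mathrm{Var}_{P_{x_h}}V^\star_{h+1},\qquad\nu_h=\mathrm{Var}_{P_{x_h}}g_{h+1},$$
$$\delta_h=\max\big\{0,\ \widetilde Q_h(s_h,a_h)-r_h(s_h,a_h)-P_{x_h}\widetilde V_{h+1}\big\}.$$
Take any closed slot $(x_h,w,\ell)$. Use (3) for $V^\star_{h+1}$, (2) for $g_{h+1}-P_{x_h}g_{h+1}$, and (7) for the bonus. This gives
$$\delta_h\le3w\big(\tfrac1\ell+\kappa_h\big)+\big(\tfrac{3w}\ell+\tfrac3{128}\nu_h\big)+6w\big(4\kappa_h+4\nu_h+\tfrac2\ell\big).$$
Since $w\le1/128$,
$$\delta_h\le\xi_h+\nu_h/4,\qquad\xi_h:=\min_{w,\ell:\,(x_h,w,\ell)\text{ closed}}27w(1/\ell+\kappa_h).\tag{8}$$

**Lemma C.1.** With $X=\min\{1,\sum_h\xi_h\}$, we have $V_1^\star(s_1)-V_1^{\pi_k}(s_1)\le4\,\mathbb EX$.

*Proof.* Let $\bar h$ be the first $h$ with $\xi_1+\dots+\xi_h>1$, or $H+1$ if there is none. The event $\{h<\bar h\}$ is determined before $s_{h+1}$ is drawn. Both $\sum_{h<\bar h}\xi_h$ and $\mathbf 1\{\bar h\le H\}$ are at most $X$. Put $\mathcal E=\mathbb E\sum_{h<\bar h}\delta_h$.

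The policy is greedy, so $g_h(s_h)\le\delta_h+P_{x_h}g_{h+1}$. As $g$ takes values in $[0,1]$, this implies
$$\nu_h\le P_{x_h}g_{h+1}^2-g_h(s_h)^2+2\delta_h.$$
Telescoping up to $\bar h$ gives $\mathbb E\sum_{h<\bar h}\nu_h\le\mathbb EX+2\mathcal E$. By (8), $\mathcal E\le\mathbb EX+\frac14(\mathbb EX+2\mathcal E)$, so $\mathcal E\le\frac52\mathbb EX$.

Similarly, $(\widetilde V_h-V_h^{\pi_k})(s_h)\le\delta_h+P_{x_h}(\widetilde V_{h+1}-V_{h+1}^{\pi_k})$. Telescoping gives
$$(\widetilde V_1-V_1^{\pi_k})(s_1)\le\mathcal E+\mathbb P(\bar h\le H)\le4\,\mathbb EX.$$
Optimism completes the proof. ∎

### C.3 Upper bound of variance

**Lemma C.2.** In any episode, under any policy, $\mathbb P(\sum_h\kappa_h>\iota)\le2e^{-\iota/4}$.

*Proof.* Let $\psi_h=2V_h^\star-(V_h^\star)^2$, which takes values in $[0,1]$. We have $P_{x_h}V^\star_{h+1}\le V_h^\star(s_h)$, and $2z-z^2$ is increasing on $[0,1]$. Hence $\kappa_h+P_{x_h}\psi_{h+1}\le\psi_h(s_h)$, and so
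$$(1+P_{x_h}\psi_{h+1})(1+\kappa_h/2)\le1+\psi_h(s_h).$$
Thus $(1+\psi_h(s_h))\prod_{j<h}(1+\kappa_j/2)$ is a supermartingale with initial value at most $2$. Apply $1+\kappa_j/2\ge e^{\kappa_j/4}$ and Markov's inequality. ∎

### C.4 Upper bound of regret

Let $X_k$ be the variable $X$ of episode $k$, and let $\mathbb E_k$ be the conditional expectation used above. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_k(\mathbb E_kX_k/2-X_k)$ is a supermartingale. Except with probability $e^{-\iota}$,
$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2\iota.\tag{9}$$
Assume (9), the event of Lemma 5.2, and $\sum_h\kappa_h\le\iota$ in every episode. Together these hold with probability at least $1-\beta$.

Suppose episode $k$ is $w$-quiet. Its list for $\ell=1$ is empty, so every slot $(x_h,w,1)$ was closed when the episode began. Let $\ell_h$ be the largest $\ell$ for which $(x_h,w,\ell)$ was then closed.

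For each $\ell$, fewer than $2\ell$ steps have $\ell_h=\ell$. This is immediate if $2\ell>H$. Otherwise those steps have open slots of type $(w,2\ell)$, and $|z_k^{w,2\ell}|<2\ell$. Consequently $\sum_h1/\ell_h\le2\iota$, and $X_k\le81\iota w$.

Now consider the smallest $w$ at which an episode is quiet. Either it is $w_{\min}$, or the episode is not $(w/2)$-quiet. An episode that is quiet for no $w$ has $X_k\le1=128\cdot2^{-7}$. The count in Lemma 5.2 therefore gives
$$\sum_kX_k\le81\iota Kw_{\min}+162\iota\sum_ww\cdot4\iota^2D\mu_w.$$
Finally,
$$\sum_ww\mu_w\le\frac{2\iota}{w_{\min}}+\frac{160S\iota^8}{\epsilon},\qquad Kw_{\min}\le\sqrt{DK},\qquad\frac D{w_{\min}}\le128D+2\sqrt{DK}.$$
Hence $\sum_kX_k=O(\iota^4\sqrt{DK}+\iota^{11}DS/\epsilon)$. Combining this with Lemma C.1 and (9), and multiplying by $H$ to undo the normalization, proves Theorem 4.2. ∎
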